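\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Banach Space Chernoff Bound for Markov Chains\\ with the Optimal Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{Y_i\}$ be a stationary Markov chain with absolute spectral gap $\delta$, let $X$ be a $k$-dimensional Banach space with modulus of smoothness at most $s\tau^2$, and let $f_1,\ldots,f_n$ be centered functions into the unit ball of $X$.
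We prove that $\|f_1(Y_1)+\cdots+f_n(Y_n)\|$ is subgaussian at the scale $\sqrt{sn\Lambda/\delta}$, where $\Lambda=\log(2+k/(\delta n))$.
The sum therefore obeys the bound for independent vectors, up to the usual factor $\delta^{-1/2}$, once $n\geq k/\delta$.
The previous threshold, due to Rao, was quadratic in $k$.
We show that the linear threshold is necessary, and that the factor $\Lambda$ is of the right order whenever $s\geq\Lambda$.
We also reduce the error in Rao's Gaussian comparison from $k/\delta$ to the optimal $\sqrt{sk}/\delta$.
The main tool is an entropy inequality which shows that a partial sum, after Gaussian smoothing, is nearly independent of the next state of the chain.
\end{abstract}

\section{Introduction}

The Chernoff bound states that a sum of $n$ independent, bounded and centered scalars exceeds $u\sqrt n$ with probability $\exp(-\Omega(u^2))$.
One family of generalizations replaces the scalars by vectors.
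For matrices under the operator norm, the cost is a prefactor equal to the dimension (see~\cite{T12}).
For a general norm, the relevant parameter is the following.

\begin{definition}
The modulus of uniform smoothness of a Banach space $(X,\|\cdot\|)$ is
\[
\rho_X(\tau)=\sup\left\{\frac{\|x+\tau y\|+\|x-\tau y\|}{2}-1 : \|x\|=\|y\|=1\right\}.
\]
For $s\geq1$, we call $X$ \emph{$s$-smooth} if $\rho_X(\tau)\leq s\tau^2$ for all $\tau>0$.
\end{definition}

Following work of Pisier~\cite{P75} and Pinelis~\cite{Pin94}, Naor proved the bound below, which also holds for martingale differences.
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{theorem}[\cite{N12}]\label{thm:naor}
Let $x_1,\ldots,x_n$ be independent centered random vectors in the unit ball of an $s$-smooth space. Then
$\Pr\left[\|x_1+\cdots+x_n\|\geq u\sqrt n\right]\leq\exp(s+2-cu^2)$.
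In particular, the expected norm of the sum is at most $C\sqrt{sn}$.
\end{theorem}

A second family of generalizations replaces independent samples by the steps of a Markov chain.
Gillman~\cite{G98} showed that in the scalar case this only multiplies the exponent by the spectral gap (see also~\cite{Pau15}).
A walk on an expander with $N$ vertices can therefore replace $n$ independent samples while using only $\log N+O(n)$ random bits.

The two families have been combined for particular spaces, namely matrices under the operator norm~\cite{GLSS18,NSW24,K26} and $L_p$ spaces~\cite{NRR20}.
Garg, Lee, Song and Srivastava~\cite{GLSS18} also gave a reduction to martingales that works for every norm, but its loss grows with $N$.
Naor, Rao and Regev~\cite[Remark 5]{NRR20} asked what is required of a Banach space for Gillman's phenomenon to hold in it.

We use the following setting.
The chain $\{Y_i\}_{i\in\mathbb Z}$ is stationary, with a standard Borel state space $\Omega$, transition operator $A$ and stationary measure $\mu$.
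It need not be reversible.
With $E_\mu$ the averaging operator, we assume that
\[
\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}\leq\lambda,\qquad 0<\lambda<1,\qquad\text{and write}\qquad\delta=1-\lambda.
\]
The space $X$ is real and $k$-dimensional.
The functions $f_1,\ldots,f_n:\Omega\to X$ have mean $0$ under $\mu$ and satisfy $\|f_i(v)\|\leq1$ for all $v$.
We put
\[
S=f_1(Y_1)+\cdots+f_n(Y_n).
\]
Finally, $L$ is the expected norm of a centered Gaussian vector whose covariance $\Sigma$ is the sum of the covariances of the $f_i(Y_i)$.
If $X$ is $s$-smooth, then $L\leq2\sqrt{sn}$.

Using generic chaining, Rao obtained a bound that holds for all norms and does not depend on the number of states.

\begin{theorem}[\cite{R25}]\label{thm:rao}
If the chain is finite and reversible, then $\E[\|S\|]\leq CL/\sqrt\delta+Ck/\delta$.
\end{theorem}

This gives $\E[\|S\|]\leq C\sqrt{sn/\delta}$, the natural analogue of Theorem~\ref{thm:naor}, once $n\geq k^2/(s\delta)$.
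Rao asked whether the term involving $k$ can be removed.
We determine the size of this term, and the length at which a Markov chain starts to behave like an independent sequence.
Our main result is a Chernoff bound that holds for every $n$.

\begin{theorem}\label{thm:main}
Let $X$ be $s$-smooth, and let $\Lambda=\log\left(2+\frac{k}{\delta n}\right)$.
Then for all $u>0$,
\begin{equation}\label{eq:main}
\Pr\left[\|S\|\geq u\sqrt n\right]\leq2\exp\left(-\frac{c\,\delta u^2}{s\Lambda}\right),
\qquad\text{and hence}\qquad
\E[\|S\|]\leq C\sqrt{\frac{sn\Lambda}{\delta}}.
\end{equation}
We also have the following bound, in the form of Theorem~\ref{thm:naor}:
\begin{equation}\label{eq:main2}
\Pr\left[\|S\|\geq u\sqrt n\right]\leq\exp\left(s-\frac{c\,\delta u^2}{\log\left(2+\frac{sk}{\delta n}\right)}\right).
\end{equation}
\end{theorem}

For $n\geq k/\delta$ we have $\Lambda\leq\log3$, and the dimension disappears from Eq.~\eqref{eq:main}.
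The same method strengthens the Gaussian comparison.

\begin{theorem}\label{thm:gauss}
If $X$ is $s$-smooth, then
\[
\E[\|S\|]\leq\frac{C}{\sqrt\delta}\,L+\frac{C\sqrt{sk}}{\delta}.
\]
\end{theorem}

Every $k$-dimensional norm is within a factor $\sqrt2$ of a $k$-smooth one (see Section~\ref{sec:norms}).
Theorem~\ref{thm:gauss} therefore contains Theorem~\ref{thm:rao}, and extends it to nonreversible chains on general state spaces.

The factor $\Lambda$ has no counterpart for independent vectors, for $L_p$ spaces, or for matrices.
Our third result shows that it is needed.

\begin{theorem}\label{thm:lower}
Let $k$ and $n$ be positive integers, let $1\leq s\leq k$ and $1/2\leq\lambda<1$.
There are a finite reversible chain, an $s$-smooth space $X$ of dimension $k$, and functions $f_i$ as above, for which
\begin{equation}\label{eq:lower}
\E[\|S\|]\geq c\min\left\{n,\ \sqrt{\frac{sn\min\{s,\Lambda\}}{\delta}}\right\}.
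\end{equation}
Moreover, there are a universal constant $s_0$ and a universal function $\omega$ tending to infinity such that, if $s\geq s_0$, then $\min\{s,\Lambda\}$ can be replaced by $\omega(\Lambda)$.
\end{theorem}

Since $\|S\|\leq n$ always holds, the worst-case value of $\E[\|S\|]$ for $\Lambda\leq s\leq k$ and $\lambda\geq1/2$ is
\[
\Theta\left(\min\left\{n,\ \sqrt{\frac{sn}{\delta}\log\left(2+\frac{k}{\delta n}\right)}\right\}\right),
\]
uniformly in all four parameters.
The second statement of Theorem~\ref{thm:lower} shows that the threshold $k/\delta$ is correct for every $s\geq s_0$.
It also shows that the error term in Theorem~\ref{thm:gauss} is optimal.
Indeed, given $K$, take $n=\lceil\eps k/\delta\rceil$ with $\eps$ small in terms of $K$, and use $L\leq2\sqrt{sn}$.
This gives examples with $\E[\|S\|]\geq KL/\sqrt\delta+c_K\sqrt{sk}/\delta$ whenever $s_0\leq s\leq c_Kk$, where $c_K>0$ depends only on $K$.

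The statement involving $\omega$ uses a recent construction of Cheng and Wang~\cite{CW26}, and the bare fact that no dimension-free bound holds for fixed $s$ follows readily from their work.
Their graphs have girth doubly exponential in the relevant scale, which is far too large for Eq.~\eqref{eq:lower}.
For that bound we give a different construction, in which linear girth suffices.

\subsection{Comparison with known bounds}

\paragraph*{Sampling:}
Suppose we wish to estimate the mean of a function from $[N]$ to the unit ball of $X$, with expected error $\eps$, using a walk on a constant-degree expander.
By Theorem~\ref{thm:main}, a walk of length $O(s\eps^{-2}\log(2+k\eps^2/s))$ suffices.
Theorem~\ref{thm:rao} gives $O(s\eps^{-2}+k\eps^{-1})$, and the reduction in~\cite{GLSS18} loses the square of a logarithm of $N$.

\paragraph*{Matrices:}
For $d\times d$ matrices under the Schatten-$p$ norm with $p\geq2$, we have $k=d^2$ and $s=O(p)$.
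The additive term $d^2/\delta$ obtained in~\cite{R25} becomes $d\sqrt p/\delta$.
For the operator norm, spectral methods give sharper results, including Gaussian comparisons for independent summands~\cite{T26} and for $\psi$-mixing chains~\cite{WS23}.
Theorem~\ref{thm:lower} shows that the matrix expander Chernoff bound is not a consequence of smoothness and dimension alone.
There are norms with $k=d^2$ and $s=\log d$ for which $\E[\|S\|]$ has order $\sqrt n\log d$, rather than $\sqrt{n\log d}$, when $\lambda=1/2$ and $\log^2d\leq n\leq d$.

\paragraph*{Techniques:}
By John's theorem, $X$-valued functions decorrelate after $O(\delta^{-1}\log k)$ steps.
This is the scale that appears in Naor's work on nonlinear spectral gaps~\cite{N21}, and it explains a loss of $\log k$.
The difficulty is to make the loss shrink to a constant by the time $n=k/\delta$.

We add a Gaussian vector to the partial sums and track the mutual information between the noisy sum and the current state.
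Adding summands creates only $O(k)$ information in total, while each step of the chain destroys an amount proportional to $\delta$ times a squared Hellinger distance from independence.
Thus the noisy sum and the next state are independent except for the equivalent of $O(k/\delta)$ steps (Lemma~\ref{lem:entropy}).
Smoothness lets these steps add in square, which produces the term $\sqrt{sk}$.
Balancing entropy production against a Dirichlet form is a classical idea in hydrodynamic limits~\cite{GPV88}.
We combine it with Lindeberg's method and with the martingale decomposition of Gordin~\cite{Gor69}, which is also used in~\cite{GLSS18}.

\subsection{Future work}

When $s$ is much smaller than $\Lambda$, our upper and lower bounds do not match.
For fixed $s\geq s_0$ they show that the loss is unbounded and at most $\sqrt\Lambda$, and we do not determine its rate of growth.
We also do not know whether the factor $s$ inside the logarithm in Eq.~\eqref{eq:main2} is needed.

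\section{Preliminaries}

We identify $X$ with $\R^k$ and denote the dual norm by $\|\cdot\|_*$.
For a positive semidefinite matrix $\Gamma$, let $\ell(\Gamma)=\E[\|G\|]$, where $G\sim\mathcal N(0,\Gamma)$.
This quantity is monotone in $\Gamma$, and $L=\ell(\Sigma)$.
If $\Gamma$ is positive definite, we write $|x|_\Gamma^2=\langle x,\Gamma^{-1}x\rangle$.
The integral of $\varphi$ against a measure $\alpha$ is written $\alpha(\varphi)$.

\subsection{Smooth norms}\label{sec:norms}

If $X$ is $s$-smooth, then for all $x,y\in X$,
\begin{equation}\label{eq:smooth}
\frac{\|x+y\|^2+\|x-y\|^2}{2}\leq\|x\|^2+4s\|y\|^2.
\end{equation}
To see this, let $\|x\|=1$ and $\|y\|=\tau$.
For $\tau\leq1$, the left-hand side is at most $(1+\rho_X(\tau))^2+\tau^2\leq1+(3s+1)\tau^2$, since $\rho_X(\tau)\leq\tau$.
For $\tau\geq1$, it is at most $(1+\tau)^2\leq1+3\tau^2$.

Conversely, by~\cite[Lemma 5]{BCL94}, Eq.~\eqref{eq:smooth} with a constant $K\geq1$ in place of $4s$ is equivalent to
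\begin{equation}\label{eq:convex}
\frac{\|t+y\|_*^2+\|t-y\|_*^2}{2}\geq\|t\|_*^2+\frac{\|y\|_*^2}{K}\qquad\text{for all }t,y\in X^*,
\end{equation}
and it implies $\rho_X(\tau)\leq K\tau^2/2$.
For example, if $|\cdot|$ is a Euclidean norm with $|t|\leq\|t\|_*\leq\sqrt k\,|t|$, then $(\|t\|_*^2+|t|^2)^{1/2}$ is dual to a $k$-smooth norm.

We use three consequences of Eq.~\eqref{eq:smooth}.
First, applying it to one Gaussian coefficient at a time gives
\begin{equation}\label{eq:type}
\ell\Big(\sum_jc_jx_jx_j^{\mathsf T}\Big)\leq2\Big(s\sum_jc_j\Big)^{1/2}\qquad\text{if }c_j\geq0\text{ and }\|x_j\|\leq1.
\end{equation}
In particular, $L\leq2\sqrt{sn}$.

Second, by John's theorem~\cite{J48}, the ellipsoid of least volume containing the unit ball of $X$ is $\{x:|x|_J\leq1\}$, where $J=\sum_jc_jx_jx_j^{\mathsf T}$ with $c_j\geq 0$, $\|x_j\|=1$ and $\sum_jc_j=k$. Thus
\begin{equation}\label{eq:john}
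|x|_J\leq\|x\|\qquad\text{and}\qquad\ell(J)\leq2\sqrt{sk}.
\end{equation}

Third, for every $\eta>0$ there is a convex $C^\infty$ function $F$ with
\begin{equation}\label{eq:F}
\|x\|\leq F(x)\leq\|x\|+2\eta,\qquad\|\nabla F(x)\|_*\leq1,\qquad0\leq\nabla^2F(x)[y,y]\leq b\|y\|^2,\quad\text{where }b=\frac{4s}{\eta}.
\end{equation}
Indeed, by Eq.~\eqref{eq:smooth} and the concavity of the square root, the second differences of $(\eta^2+\|x\|^2)^{1/2}$ in direction $y$ are at most $b\|y\|^2$.
We obtain $F$ by convolving this function with a smooth even density supported in the ball of radius $\eta$.

\subsection{Entropy}

We write $D$ for relative entropy, $I$ for mutual information, and $h$ for differential entropy.
The squared Hellinger distance is $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$, and it satisfies $H^2\leq\min\{2,D\}$.
For probability measures $\alpha,\beta,\pi$, we have
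\begin{align}
\alpha(\varphi)&\leq2\beta(\varphi)+2\|\varphi\|_\infty H^2(\alpha,\beta)\qquad\text{if }\varphi\geq0,\label{eq:H1}\\
|\alpha(\varphi)-\beta(\varphi)|&\leq H(\alpha,\beta)\sqrt{2\alpha(\varphi^2)+2\beta(\varphi^2)},\label{eq:H2}\\
D(\pi\|\alpha)+D(\pi\|\beta)&\geq-2\log\int\sqrt{d\alpha\,d\beta}.\label{eq:H3}
\end{align}
These follow from $d\alpha\leq2\,d\beta+2(\sqrt{d\alpha}-\sqrt{d\beta})^2$, from the Cauchy--Schwarz inequality, and from Jensen's inequality, respectively.

The relative entropy between $\mathcal N(w,\Gamma)$ and $\mathcal N(0,\Gamma)$ is $|w|_\Gamma^2/2$.
Consequently, if $G\sim\mathcal N(0,\Gamma)$ is independent of a bounded random vector $W$, then
\begin{equation}\label{eq:channel}
h(W+G)-h(G)=I(W;W+G)\leq\tfrac12\E\left[|W|_\Gamma^2\right].
\end{equation}

Let $\P$ denote the law of $(Y_0,\ldots,Y_n)$.
We prove tail bounds by a change of measure.
If $\Q$ is obtained by conditioning $\P$ on an event of probability at least $e^{-p}$, then $D(\Q\|\P)\leq p$.
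Therefore, for any bounded function $\zeta$ of the trajectory,
\begin{equation}\label{eq:tilt}
\E_\Q[\zeta]\leq x\ \text{ for all $\Q$ with }D(\Q\|\P)\leq p\qquad\Longrightarrow\qquad\P[\zeta>x]<e^{-p}.
\end{equation}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gauss}}

In this section $X$ is $s$-smooth, and $\Q$ is any law of $(Y_0,\ldots,Y_n)$ with $D(\Q\|\P)\leq p$.
For Theorem~\ref{thm:gauss}, only $\Q=\P$ and $p=0$ are needed.
Auxiliary random variables are independent of the trajectory and of each other, and we write $\E_\Q$ for the expectation over all of them when the trajectory has law $\Q$.

Let $\alpha_i$ be the conditional law of $Y_i$ given $Y_0,\ldots,Y_{i-1}$ under $\Q$.
Put $p_0=D(\Q_{Y_0}\|\mu)$ and $p_i=\E_\Q[D(\alpha_i\|A(Y_{i-1},\cdot))]$ for $i\geq1$.
By the chain rule, $p_0+\cdots+p_n\leq p$.

\subsection{Decoupling the sum from the state}

\begin{lemma}\label{lem:entropy}
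Let $w_0,\ldots,w_n:\Omega\to\R^k$ be bounded, and let $G\sim\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite.
Put $W_i=w_0(Y_0)+\cdots+w_i(Y_i)$, $Z_i=G+W_i$ and $Z_{-1}=G$.
Let $H_i$ be the Hellinger distance between $\Q_{Z_{i-1},Y_i}$ and $\Q_{Z_{i-1}}\otimes\mu$. Then
\[
(1-\lambda^2)\sum_{i=0}^nH_i^2\leq4p+\E_\Q\left[|W_n|_\Gamma^2\right].
\]
\end{lemma}

\begin{proof}
All entropies are computed under $\Q$. Define
\[
U_i=I(Y_i;Z_i)+D(\Q_{Y_i}\|\mu)=\E_\Q\left[D(\Q_{Y_i|Z_i}\|\mu)\right],
\]
and define $U_i'$ in the same way with $Z_{i-1}$ in place of $Z_i$.
Given $Y_i$, the vector $Z_i$ is a translate of $Z_{i-1}$, so $h(Z_i|Y_i)=h(Z_{i-1}|Y_i)$. Hence
\begin{equation}\label{eq:shift}
U_i-U_i'=h(Z_i)-h(Z_{i-1}).
\end{equation}

Next we compare $U_i'$ with $U_{i-1}$ for $i\geq1$.
Condition on $Z_{i-1}$, and let $\pi$ be the conditional law of $(Y_{i-1},Y_i)$, with marginals $\phi\mu$ and $\psi\mu$.
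Let $\kappa(dv,dv')=\mu(dv)A(v,dv')$, and put
\[
a=D(\pi\|\phi(v)\kappa),\qquad a'=D(\pi\|\psi(v')\kappa).
\]
Applying the chain rule in both orders gives
\[
D(\phi\mu\|\mu)+a=D(\pi\|\kappa)=D(\psi\mu\|\mu)+a'.
\]
The functions $\sqrt\phi$ and $\sqrt\psi$ are unit vectors in $L_2(\mu)$. By Eq.~\eqref{eq:H3} and the spectral gap,
\[
a+a'\geq-2\log\big\langle\sqrt\phi,A\sqrt\psi\big\rangle_{L_2(\mu)}\geq1-\big\|A\sqrt\psi\big\|_{L_2(\mu)}^2\geq(1-\lambda^2)\Var_\mu\big(\sqrt\psi\big).
\]
Moreover, $H^2(\psi\mu,\mu)=2(1-\mu(\sqrt\psi))\leq2\Var_\mu(\sqrt\psi)$. Therefore
\[
D(\psi\mu\|\mu)\leq D(\phi\mu\|\mu)+2a-\tfrac12(1-\lambda^2)H^2(\psi\mu,\mu).
\]
We now average over $Z_{i-1}$.
The pair $(Y_{i-1},Z_{i-1})$ is a function of $(Y_0,\ldots,Y_{i-1},G)$, so $\E_\Q[a]\leq p_i$ by the convexity of relative entropy. Thus
\begin{equation}\label{eq:step}
U_i'\leq U_{i-1}+2p_i-\tfrac12(1-\lambda^2)H_i^2.
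\end{equation}
This also holds for $i=0$ with $U_{-1}=0$, because $U_0'=p_0\geq H_0^2$.
Summing Eqs.~\eqref{eq:shift} and~\eqref{eq:step} over $i$ gives
\[
0\leq U_n\leq2p+h(Z_n)-h(G)-\tfrac12(1-\lambda^2)\sum_iH_i^2,
\]
and the lemma follows from Eq.~\eqref{eq:channel}.
\end{proof}

Taking $w_i=0$ and applying Eq.~\eqref{eq:H1}, we obtain a form of the scalar Chernoff bound.

\begin{corollary}\label{cor:scalar}
If $\lambda\leq1/2$ and $\varphi_0,\ldots,\varphi_n:\Omega\to[0,1]$, then $\sum_i\E_\Q[\varphi_i(Y_i)]\leq2\sum_i\mu(\varphi_i)+11p$.
\end{corollary}

\subsection{Martingales along the chain}

Let $g_1,\ldots,g_n:\Omega\to X$ have mean $0$ and norm at most $1$, and let $\Sigma_i$ be the covariance of $g_i$ under $\mu$. Define
\[
M=\sum_{i=1}^n\big(g_i(Y_i)-Ag_i(Y_{i-1})\big),\qquad\Sigma_g=\sum_{i=1}^n\Sigma_i,\qquad\sigma_g^2=\sum_{i=1}^n\max_{\|\xi\|_*\leq1}\langle\xi,\Sigma_i\xi\rangle.
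\]
The first bound below is the usual martingale estimate.
The second shows that $M$ is small whenever its \emph{unconditional} covariance is small, which is false for general martingales.

\begin{proposition}\label{prop:mart}
Suppose that $\lambda\leq1/2$. Then
\begin{equation}\label{eq:marta}
\E_\Q[\|M\|]\leq C\sqrt{(s+p)\Big(p+\sum_i\mu(\|g_i\|^2)\Big)}.
\end{equation}
Furthermore, let $\Gamma$ be positive definite, and put $B=p+\tr(\Gamma^{-1}\Sigma_g)+\E_\Q\left[|M|_\Gamma^2\right]$. Then
\begin{equation}\label{eq:martb}
\E_\Q[\|M\|]\leq\ell(\Gamma)+2\ell(\Sigma_g)+C\sqrt{(s+p)B}+C\sqrt p\,\sigma_g.
\end{equation}
\end{proposition}

\begin{proof}
Write $x_i=g_i(Y_i)$, $\bar x_i=Ag_i(Y_{i-1})$ and $M_i=\sum_{j\leq i}(x_j-\bar x_j)$.
Let $w_i=g_i-Ag_{i+1}$, where $g_0=g_{n+1}=0$.
In the notation of Lemma~\ref{lem:entropy}, we have $W_n=M$ and
\[
Z_{i-1}+\bar x_i=G+M_{i-1},\qquad Z_{i-1}+x_i=G+M_i.
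\]
Let $F$ be as in Eq.~\eqref{eq:F}.
Each $F_i$ below will be $F$ or a convolution of $F$ with a Gaussian measure, so it satisfies the same derivative bounds. Put $\xi_i=\nabla F_i(Z_{i-1})$ and
\[
\Delta_i(z,x)=F_i(z+x)-F_i(z)-\langle\nabla F_i(z),x\rangle\in\left[0,\tfrac b2\|x\|^2\right].
\]
Since $\Delta_i(Z_{i-1},\bar x_i)\geq0$,
\begin{equation}\label{eq:incr}
F_i(G+M_i)-F_i(G+M_{i-1})\leq\langle\xi_i,x_i-\bar x_i\rangle+\Delta_i(Z_{i-1},x_i).
\end{equation}

To bound the linear term, condition on $G,Y_0,\ldots,Y_{i-1}$.
Let $\varphi=\langle\xi_i,g_i(\cdot)\rangle$, which takes values in $[-1,1]$, and let $\beta_i=A(Y_{i-1},\cdot)$.
By Eqs.~\eqref{eq:H2} and~\eqref{eq:H1}, the conditional mean of the linear term is
\[
\alpha_i(\varphi)-\beta_i(\varphi)\leq H(\alpha_i,\beta_i)\sqrt{6\alpha_i(\varphi^2)+4H^2(\alpha_i,\beta_i)}.
\]
As $\E_\Q[H^2(\alpha_i,\beta_i)]\leq p_i$, the Cauchy--Schwarz inequality gives
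\begin{equation}\label{eq:linear}
\sum_i\E_\Q[\langle\xi_i,x_i-\bar x_i\rangle]\leq\sqrt{p\Big(6\sum_i\E_\Q[\langle\xi_i,x_i\rangle^2]+4p\Big)}.
\end{equation}

For Eq.~\eqref{eq:marta}, take $G=0$ and $F_i=F$.
By Corollary~\ref{cor:scalar}, $\sum_i\E_\Q[\|x_i\|^2]$ is at most $V=2\sum_i\mu(\|g_i\|^2)+11p$.
Summing Eq.~\eqref{eq:incr} gives
\[
\E_\Q[\|M\|]\leq2\eta+\frac{2sV}{\eta}+\sqrt{p(6V+4p)},
\]
and we optimize over $\eta$.

For Eq.~\eqref{eq:martb}, let $G\sim\mathcal N(0,\Gamma)$ and $G_j\sim\mathcal N(0,\Sigma_j)$, and take
\[
F_i(z)=\E\Big[F\Big(z+2\sum_{j>i}G_j\Big)\Big].
\]
Lemma~\ref{lem:entropy} gives $\sum_iH_i^2\leq6B$.
By Eq.~\eqref{eq:H1}, $\E_\Q[\langle\xi_i,x_i\rangle^2]\leq2\E_\Q[\langle\xi_i,\Sigma_i\xi_i\rangle]+2H_i^2$.
The right-hand side of Eq.~\eqref{eq:linear} is therefore at most $C\sqrt{p(\sigma_g^2+B)}$.

It remains to bound the terms $\Delta_i$.
Let $x'=g_i(Y')$, where $Y'\sim\mu$.
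Let $\theta$ have density $2(1-r)$ on $[0,1]$, and let $\theta'$ be uniform on $[0,1]$.
By Eq.~\eqref{eq:H1} and Taylor's formula,
\begin{equation}\label{eq:dec}
\E_\Q[\Delta_i(Z_{i-1},x_i)]\leq2\E_\Q[\Delta_i(Z_{i-1},x')]+bH_i^2
=\E_\Q\left[\nabla^2F_i(Z_{i-1}+\theta x')[x',x']\right]+bH_i^2.
\end{equation}
On the other hand, $x'$ has covariance $\Sigma_i$, so the heat equation gives
\begin{equation}\label{eq:heat}
F_{i-1}(z)-F_i(z)=2\E\left[\nabla^2F_i\big(z+2\sqrt{\theta'}\,G_i\big)[x',x']\right].
\end{equation}
Condition on everything except $G$.
Then $Z_{i-1}+\theta x'$ and $G+M_{i-1}+2\sqrt{\theta'}\,G_i$ are Gaussian with covariance $\Gamma$, and their means differ by $\bar x_i+2\sqrt{\theta'}\,G_i-\theta x'$.
The squared Hellinger distance between their laws is therefore at most
\[
e_i=\min\left\{2,|\bar x_i|_\Gamma^2\right\}+\big|2\sqrt{\theta'}\,G_i-\theta x'\big|_\Gamma^2.
\]
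Applying Eq.~\eqref{eq:H1} once more, and using Eqs.~\eqref{eq:dec} and~\eqref{eq:heat}, we obtain
\[
\E_\Q[\Delta_i(Z_{i-1},x_i)]\leq\E_\Q\left[F_{i-1}(G+M_{i-1})-F_i(G+M_{i-1})\right]+bH_i^2+2b\,\E_\Q[e_i].
\]
We have $\mu(|Ag_i|_\Gamma^2)\leq\tr(\Gamma^{-1}\Sigma_i)$, so Corollary~\ref{cor:scalar} gives $\sum_i\E_\Q[e_i]\leq5\tr(\Gamma^{-1}\Sigma_g)+22p\leq22B$.
After substituting into Eq.~\eqref{eq:incr}, the sum over $i$ telescopes:
\[
\E_\Q[F(G+M)]\leq\E[F_0(G)]+CbB+C\sqrt{p(\sigma_g^2+B)}.
\]
The left-hand side is at least $\E_\Q[\|M\|]$ by Jensen's inequality, and $\E[F_0(G)]\leq2\eta+\ell(\Gamma)+2\ell(\Sigma_g)$.
Optimizing over $\eta$ finishes the proof.
\end{proof}

We apply the proposition to the following decomposition of $S$. For $t\geq0$, let
\[
S^{(t)}=\sum_{i=1}^nA^tf_i(Y_{i-t})\qquad\text{and}\qquad M^{(t)}=S^{(t)}-S^{(t+1)}.
\]
Then $S=M^{(0)}+\cdots+M^{(T-1)}+S^{(T)}$ for every $T$, and $S^{(T)}\to0$ in $L_2$.
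By stationarity, $M^{(t)}$ has the law of $M$ for $g_i=A^tf_i$.
These functions have norm at most $1$.
Applying the spectral gap to the scalar functions $\langle\xi,f_i\rangle$ shows that
\begin{equation}\label{eq:lag}
\Sigma_g\preceq\lambda^{2t}\Sigma,\qquad\sigma_g^2\leq\lambda^{2t}n,\qquad\sum_i\mu(|g_i|_J^2)\leq\lambda^{2t}n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Suppose first that $\lambda\leq1/2$.
Apply Eq.~\eqref{eq:martb} to $M^{(t)}$ with $\Q=\P$, $p=0$ and $\Gamma=2^{-t}(\Sigma+\eps\,\mathrm{Id})$.
Martingale differences are orthogonal, so $\E[|M|_\Gamma^2]\leq\tr(\Gamma^{-1}\Sigma_g)\leq2^{-t}k$.
Letting $\eps\to0$ gives $\E[\|M^{(t)}\|]\leq C2^{-t/2}(L+\sqrt{sk})$.
Summing over $t$, we obtain $\E[\|S\|]\leq C(L+\sqrt{sk})$.

In general, split time into consecutive blocks of length $m=\lceil1/\delta\rceil$, with $f_i=0$ for $i>n$.
The trajectories on the odd blocks form a stationary Markov chain on $\Omega^m$.
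Its transition operator is $A^{m+1}$ composed with conditional expectations, so it has norm at most $\lambda^{m+1}\leq1/2$ on centered functions.
The average of $f_i(Y_i)$ over a block has norm at most $1$.
By the Cauchy--Schwarz inequality, the covariances of these averages sum to at most $\Sigma/m$.
The first case thus bounds the contribution of the odd blocks to $\E[\|S\|]$ by $Cm(L/\sqrt m+\sqrt{sk})$.
The even blocks are handled in the same way.
\end{proof}

\subsection{Tail bounds}

We first treat chains for which $\lambda$ is small compared with $n/k$.

\begin{proposition}\label{prop:tail}
Let $1\leq a\leq p$, and suppose that $\lambda\leq\min\left\{\frac12,\frac{an}{pk}\right\}$. Then
\[
\Pr\left[\|S\|>C\sqrt{(as+p)n}\right]\leq5e^{-p}.
\]
\end{proposition}

\begin{proof}
Since $\|S\|\leq n$, we may assume that $p<n$.
Let $T\geq2$ be the least integer with $\lambda^{T-1}\leq p/n$.
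We bound each term in the decomposition of $S$.

\emph{The first two martingales.}
By Eqs.~\eqref{eq:marta} and~\eqref{eq:tilt}, each of $\|M^{(0)}\|$ and $\|M^{(1)}\|$ exceeds $C\sqrt{(s+p)n}$ with probability at most $e^{-p}$.

\emph{The other martingales.}
Fix $2\leq t<T$, so that $p<\lambda^{t-1}n$, and let $g_i=A^tf_i$.
Apply Eq.~\eqref{eq:marta} to the Euclidean norm $|\cdot|_J$, which is $1$-smooth, with $pt$ in place of $p$.
By Eqs.~\eqref{eq:lag} and~\eqref{eq:tilt}, the event
\[
\mathcal E=\left\{|M|_J^2\leq C_1t^2\lambda^{t-1}pn\right\}
\]
has probability at least $1-e^{-pt}$ for a universal constant $C_1$.
Let $\Gamma=\frac{an}{t^4k}J$.
By Eq.~\eqref{eq:john}, $\ell(\Gamma)\leq2t^{-2}\sqrt{asn}$.
Since $k/a\leq pk/a\leq n/\lambda$, we have
\[
\tr(\Gamma^{-1}\Sigma_g)\leq t^4\lambda^{2t-1}n,\qquad\text{and}\qquad|M|_\Gamma^2\leq C_1t^6\lambda^{t-2}n\quad\text{on }\mathcal E.
\]
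Let $\Q$ be any law supported on $\mathcal E$ with $D(\Q\|\P)\leq pt$.
Then Eq.~\eqref{eq:martb}, with $pt$ in place of $p$, applies with $B\leq Ct^62^{-t}n$.
Also $\ell(\Sigma_g)\leq2^{1-t}\sqrt{sn}$ and $\sigma_g^2\leq4^{-t}n$. Hence
\[
\E_\Q[\|M\|]\leq C_2t^{-2}\sqrt{(as+p)n}
\]
for a universal constant $C_2$.
As in Eq.~\eqref{eq:tilt}, the part of $\mathcal E$ on which $\|M\|$ exceeds this value has probability less than $e^{-pt}$.
So $\|M^{(t)}\|$ exceeds it with probability at most $2e^{-pt}$.

\emph{The remainder.}
Let $g_i=A^Tf_i$, so that $S^{(T)}$ has the law of $S'=\sum_ig_i(Y_i)$, and let $D(\Q\|\P)\leq p$.
We use a Gaussian perturbation of the norming functional, as in PAC-Bayesian arguments~\cite{CG17}.
Fix a positive definite $\Sigma'\succeq\Sigma$ whose quadratic form is at most $2n$ on the unit ball of $X^*$.
Let $\xi$ be a measurable function of the trajectory with $\|\xi\|_*\leq1$ and $\langle\xi,S'\rangle=\|S'\|$.
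Put $\zeta=\xi+G'$, where $G'\sim\mathcal N(0,\frac np\Sigma'^{-1})$.

By Eq.~\eqref{eq:channel}, the mutual information between $\zeta$ and the trajectory is at most $p$.
The conditional law of the trajectory given $\zeta$ therefore has expected relative entropy at most $2p$ with respect to $\P$.
Applying Corollary~\ref{cor:scalar} conditionally on $\zeta$ gives
\[
\sum_i\E_\Q\left[\min\left\{1,\langle\zeta,g_i(Y_i)\rangle^2\right\}\right]\leq2\E_\Q[\langle\zeta,\Sigma_g\zeta\rangle]+22p\leq2\lambda^{2T}\left(2n+\frac{nk}{p}\right)+22p\leq28p.
\]
The last step uses $\lambda^{2T}\leq\lambda^2p^2/n^2$ and $\lambda\leq n/k$.
Since $G'$ is symmetric, $|\langle\zeta,g_i(Y_i)\rangle|\geq|\langle\xi,g_i(Y_i)\rangle|$ with probability at least $1/2$ given the trajectory.
Hence $\sum_i\E_\Q[\langle\xi,g_i(Y_i)\rangle^2]\leq56p$, and the Cauchy--Schwarz inequality gives $\E_\Q[\|S'\|]\leq\sqrt{56pn}$.
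By Eq.~\eqref{eq:tilt}, $\|S^{(T)}\|$ exceeds this value with probability at most $e^{-p}$.

The bounds on the terms sum to at most $C\sqrt{(as+p)n}$.
The total failure probability is at most $3e^{-p}+2\sum_{t\geq2}e^{-pt}\leq5e^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $1\leq\beta\leq s$, and let
\[
m=\left\lceil\frac2\delta\log\left(2+\frac{\beta k}{\delta n}\right)\right\rceil.
\]
We claim that
\begin{equation}\label{eq:mgf}
\E\left[\exp\left(\frac{c\beta\|S\|^2}{smn}\right)\right]\leq e^{\beta/2}.
\end{equation}
By Markov's inequality, the cases $\beta=1$ and $\beta=s$ then give Eqs.~\eqref{eq:main} and~\eqref{eq:main2}, respectively.

If $m>n$, the claim follows from $\|S\|\leq n$.
Otherwise, write $S=S_1+\cdots+S_m$ according to the residue of $i$ modulo $m$.
After padding with zeros, each $S_r$ is a sum of $n'=\lceil n/m\rceil\leq2n/m$ terms along a chain with transition operator $A^m$.
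We have $\lambda^m\leq1/4$.
Since $ye^{-y}\leq e^{-y/2}$ for $y\geq0$, we also have
\[
\lambda^m\leq e^{-\delta m}\leq\frac{e^{-\delta m/2}}{\delta m}\leq\frac{n}{m\beta k}\leq\frac{n'}{\beta k}.
\]
Proposition~\ref{prop:tail} therefore applies for every $p\geq1$ with $a=\max\{1,p/\beta\}$.
As $as+p\leq s(1+2p/\beta)$, it gives
\[
\Pr\left[\frac{\beta\|S_r\|^2}{sn'}>C(\beta+p)\right]\leq5e^{-p}\qquad\text{for all }p\geq1.
\]
Integrating this bound gives $\E[\exp(c\beta\|S_r\|^2/(sn'))]\leq Ce^{\beta/2}$.
By Jensen's inequality and $\beta\geq1$, we can remove the constant $C$ by decreasing $c$.
By convexity, the same estimate holds with the average $S/m$ in place of $S_r$.
This proves Eq.~\eqref{eq:mgf}, because $m^2n'\leq2mn$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use the nonbipartite $18$-regular Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{LPS88}.
For every $g\geq1$, this family contains a graph with girth greater than $g$ and at most $e^{Cg}$ vertices.
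The transition matrix $A_0$ of its simple random walk satisfies $\|A_0-E_\mu\|\leq2\sqrt{17}/18<1/2$, where $\mu$ is uniform.
We denote the vertex set by $V$ and the graph distance by $d$.

The plan is to find a centered function on $V$ that stays almost constant for $R$ steps of the walk, using a space of dimension $e^{O(R)}$.
We then place successive stretches of the walk in different copies of this space.
Fix a sufficiently small universal constant $c_0>0$.

\begin{definition}
Let $R,K\geq1$. An \emph{$(R,K)$-example} consists of a graph from the family above, a finite-dimensional normed space $(E,|\cdot|)$, a seminorm $\nu\leq|\cdot|$ on $E$, and a function $f:V\to E^*$ of mean $0$, with the following properties.
\begin{enumerate}
\item For all $t,y\in E$, we have $\frac12\left(|t+y|^2+|t-y|^2\right)\geq|t|^2+c_0\nu(y)^2+c_0|y|^2/K$.
\item For all $v\in V$ and $t\in E$, we have $|\langle f(v),t\rangle|\leq\nu(t)$.
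\item We have $\mu(\|f\|_{E^*})\geq c_0$, and $\|f(v)-f(v')\|_{E^*}\leq1/R$ whenever $v$ and $v'$ are adjacent.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:amplify}
Suppose there is an $(R,K)$-example with $R\geq4/c_0$, $K\leq c_0s$ and $(1+\delta n)\dim E\leq k$, and suppose that $\lambda\geq1/2$.
Then there are a finite reversible chain, an $s$-smooth space of dimension $k$, and functions $f_i$ with $\E[\|S\|]\geq c\min\{n,\sqrt{snR/\delta}\}$.
\end{lemma}

\begin{proof}
Let $A=(1-2\delta)\mathrm{Id}+2\delta A_0$, so that $\|A-E_\mu\|\leq\lambda$.
Split $[n]$ into $r=\lceil n/m\rceil$ consecutive blocks of length at most $m=\lceil c_0R/(4\delta)\rceil$.
Note that $r\leq1+\delta n$.
Let $\sigma=c_0s$, and let $X$ be the dual of $E^r$ under the norm
\[
\|t\|_*^2=\max_j\nu(t_j)^2+\frac1\sigma\sum_{j=1}^r|t_j|^2.
\]
The first term is convex, so property 1 gives
\[
\frac{\|t+y\|_*^2+\|t-y\|_*^2}{2}-\|t\|_*^2\geq\frac{c_0}{\sigma}\sum_j\nu(y_j)^2+\frac{c_0}{K\sigma}\sum_j|y_j|^2\geq\frac{\|y\|_*^2}{s}.
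\]
By Eq.~\eqref{eq:convex}, $X$ is $s$-smooth.
This inequality is preserved by an $\ell_2$-sum with a Euclidean space, so we can raise the dimension to exactly $k$.

For $i$ in block $j$, let $f_i(v)$ be the functional $t\mapsto\langle f(v),t_j\rangle$.
It has norm at most $1$ by property 2.
Let $v_j$ be the first state in block $j$, and let $u_j\in E$ be a unit vector with $\langle f(v_j),u_j\rangle=\|f(v_j)\|_{E^*}$.
Within a block, the expected number of moves is at most $2\delta(m-1)\leq c_0R/2$.
By property 3, $\E[\langle f(Y_i),u_j\rangle]\geq c_0/2$ for every $i$ in block $j$.

Let $\alpha=\min\{1,\sqrt{\sigma/r}\}$.
The vector $\alpha(u_1,\ldots,u_r)$ has dual norm at most $\sqrt2$, so $\E[\|S\|]\geq c\alpha n$.
Either $r=1$ and $\alpha=1$, or $r\leq2n/m$. The lemma follows in both cases.
\end{proof}

\subsection{Tent functions on graphs of large girth}

Let $R$ be a power of $2$, and take a graph of girth greater than $4R$ with $|V|\leq e^{CR}$.
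Every ball of radius $R$ is then a tree that contains the unique shortest path between any two of its points. Define
\[
\phi_w(v)=\max\left\{0,1-\frac{d(v,w)}{R}\right\}.
\]
We first show that the class $\{\phi_w\}$ is small from the point of view of martingales, uniformly in $R$.
The proof is an instance of sequential chaining with randomized covers~\cite{ABDMNY21,BDR21}, with experts built from a mistake bound as in~\cite{BPS09}.

\begin{lemma}\label{lem:seq}
Let $\eps_1,\ldots,\eps_m$ be independent uniform signs, and let $a_i\in\R$ and $v_i\in V$ be functions of $\eps_1,\ldots,\eps_{i-1}$. Then
\[
\E\Big[\max_{w\in V}\Big|\sum_i\eps_ia_i\phi_w(v_i)\Big|\Big]\leq C\Big(\E\Big[\sum_ia_i^2\Big]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Assume that $\E[\sum_ia_i^2]=1$, and let $w$ be a function of the signs that attains the maximum.
Fix a level $j\geq0$, and let $q=\max\{1,2^{-j}R\}$.
Using independent auxiliary uniform variables, mark each time $i$ with probability $\min\{1,8^ja_i^2\}$.

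An \emph{expert} is specified by a number $r_0\in\{0,q,2q,\ldots,R\}$ and a list of $2^j+1$ nonnegative integers.
It maintains a state $(z,r)\in V\times\mathbb Z$, which is initially empty.
At the $l$-th marked time $i$, where $l\geq1$, it performs one update for each occurrence of $l$ in its list.
The first update sets $(z,r)=(v_i,r_0)$.
Each later update moves $z$ by $q$ steps along a fixed shortest path toward $v_i$, stopping if it arrives, and decreases $r$ by $q$.
At every time $i$, after any updates, the expert outputs $\max\{0,1-(r+d(z,v_i))/R\}$, or $0$ if its state is empty.
Given the auxiliary variables, the output of a fixed expert at time $i$ depends only on $\eps_1,\ldots,\eps_{i-1}$.

We now select an expert depending on $w$.
Call a vertex $v$ \emph{bad} for the current state if $d(v,w)<R$ and one of the following holds: the state is empty, or the shortest paths from $z$ to $v$ and from $z$ to $w$ share at least $q$ edges.
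At each marked time, the selected expert updates for as long as $v_i$ is bad.
Its value $r_0$ is $q\lceil d(v_i,w)/q\rceil$ at the time of the first update.
Every later update decreases $d(z,w)$ by exactly $q$.
Hence there are at most $2^j+1$ updates, and we fill the rest of the list with zeros.
Moreover, $d(z,w)<R$ and $0\leq r-d(z,w)<q$ hold whenever the state is nonempty.

Let $\pi_i^j\in[0,1]$ be the output of the selected expert.
If $d(v_i,w)\geq R$, then $\pi_i^j=\phi_w(v_i)=0$.
If $d(v_i,w)<R$ and $v_i$ is not bad when the output is made, then the tree structure gives
\[
0\leq r+d(z,v_i)-d(v_i,w)\leq3(q-1),
\]
so $|\pi_i^j-\phi_w(v_i)|\leq3\cdot2^{-j}$.
A larger error can occur only if $i$ is unmarked and $v_i$ is bad on entering time $i$.

Given the signs, the event that $v_i$ is bad on entering time $i$ depends only on earlier marks.
So if $8^ja_i^2<1$, then $a_i^2$ times its probability equals $8^{-j}$ times the probability that $i$ is both bad and marked.
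At most $2^j+1$ times are both bad and marked. Therefore
\begin{equation}\label{eq:err}
\E\Big[\sum_ia_i^2\big(\pi_i^j-\phi_w(v_i)\big)^2\Big]\leq9\cdot4^{-j}+8^{-j}(2^j+1)\leq11\cdot4^{-j}.
\end{equation}

Give each expert the weight $(2^j+1)^{-1}\prod_l\frac{1}{(l+1)(l+2)}$, where the product is over its list.
The total weight is at most $1$.
The expected number of marked times is at most $8^j$.
By Jensen's inequality, the weight $\varrho_j$ of the selected expert therefore satisfies $\E[\log(1/\varrho_j)]\leq C(j+1)2^j$.

Put $\pi_i^{-1}=0$ and $\varrho_{-1}=1$.
If $y_i$ is the difference of the outputs of two fixed experts at levels $j$ and $j-1$, then for every $\theta\in\R$,
\[
\E\Big[\exp\Big(\theta\sum_i\eps_ia_iy_i-\frac{\theta^2}{2}\sum_ia_i^2y_i^2\Big)\Big]\leq1.
\]
Average this over pairs of experts, with the product weights, and over the sign of $\theta$.
Keep only the term of the selected pair with the better sign, and apply Jensen's inequality to the logarithm.
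With Eq.~\eqref{eq:err}, this gives, for $\theta>0$,
\[
\E\Big[\Big|\sum_i\eps_ia_i(\pi_i^j-\pi_i^{j-1})\Big|\Big]\leq C\theta4^{-j}+\frac1\theta\,\E\left[\log\frac{2}{\varrho_j\varrho_{j-1}}\right].
\]
For the best $\theta$, the right-hand side is at most $C\sqrt{(j+1)2^{-j}}$, which is summable over $j$.
Finally, $a_i\pi_i^j\to a_i\phi_w(v_i)$ in $L_2$ for each $i$, by Eq.~\eqref{eq:err}.
\end{proof}

\begin{lemma}\label{lem:tent}
For every power of two $R$, there is an $(R,CR)$-example with $\dim E\leq e^{CR}$.
\end{lemma}

\begin{proof}
Let $E=\R^V$, let $B_1$ be its $\ell_1$ unit ball, and put
\[
\nu(t)=\max_v\Big|\sum_wt(w)\phi_w(v)\Big|\leq\|t\|_1.
\]
We construct the norm by Pisier's renorming method~\cite{P75}.

Consider a martingale $t_i=t_{i-1}+\eps_iy_i$, $1\leq i\leq m$, with values in $B_1$, where $y_i$ depends only on the earlier signs.
Choose $v_i$ so that $a_i=\sum_wy_i(w)\phi_w(v_i)$ has absolute value $\nu(y_i)$. By Lemma~\ref{lem:seq},
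\[
\E\Big[\sum_ia_i^2\Big]=\E\Big[\sum_wt_m(w)\sum_i\eps_ia_i\phi_w(v_i)\Big]\leq C\Big(\E\Big[\sum_ia_i^2\Big]\Big)^{1/2}.
\]
Thus $\E[\sum_i\nu(y_i)^2]\leq C_0$ for a universal constant $C_0$.
Let $U(t)\in[0,C_0]$ be the supremum of this quantity over all such martingales that start at $t$.
The function $U$ is even, and concatenating martingales shows that
\begin{equation}\label{eq:U}
U(t)\geq\tfrac12\big(U(t+y)+U(t-y)\big)+\nu(y)^2\qquad\text{whenever }t\pm y\in B_1.
\end{equation}

The function $\Psi(t)=\|t\|_1+(U(0)-U(t))/C_0$ is midpoint convex, vanishes at $0$, and satisfies $\|t\|_1\leq\Psi(t)\leq2$.
It is therefore convex on the interior of $B_1$, where $\Psi(t)\leq2\|t\|_1$, and it is $4$-Lipschitz for $\|\cdot\|_1$ on $\frac12B_1$.
Let $|\cdot|_0$ be the norm with unit ball $\{\Psi\leq1/2\}$. Then $2\|t\|_1\leq|t|_0\leq4\|t\|_1$.

Let $u$ and $u'$ be unit vectors for this norm, and write their midpoint as $z=|z|_0\bar z$ with $|\bar z|_0=1$. By Eq.~\eqref{eq:U},
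\[
\frac{\nu(u-u')^2}{4C_0}\leq\Psi(\bar z)-\Psi(z)\leq4\|\bar z-z\|_1\leq2(1-|z|_0).
\]
Now suppose that $t+y=u$ and $t-y=\theta u'$ with $0\leq\theta\leq1$.
Then $t=\frac{1-\theta}{2}u+\theta z$, so $|t|_0\leq\frac{1+\theta}{2}-c\theta\nu(u-u')^2$.
Also, $2\nu(y)\leq(1-\theta)+\theta\nu(u-u')$. It follows that
\[
\frac{|t+y|_0^2+|t-y|_0^2}{2}-|t|_0^2\geq\frac{(1-\theta)^2}{4}+c\theta\nu(u-u')^2\geq c\nu(y)^2.
\]
By homogeneity and symmetry, the left-hand side is at least $c\nu(y)^2$ for all $t$ and $y$.

Let $q=1+1/\log|V|$, so that $\|t\|_1/e\leq\|t\|_q\leq\|t\|_1$.
The $\ell_q$ norm satisfies Eq.~\eqref{eq:convex} with $K=1/(q-1)$~\cite[Proposition 3]{BCL94}.
Hence the norm $|t|=(|t|_0^2+\|t\|_q^2)^{1/2}$ has property 1 with $K=\log|V|\leq CR$.
It also satisfies $\|t\|_1\leq|t|\leq5\|t\|_1$.

Finally, define
\[
\langle f(v),t\rangle=\frac12\sum_wt(w)\big(\phi_w(v)-\mu(\phi_w)\big).
\]
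Property 2 is immediate.
Each $\phi_w$ is $1/R$-Lipschitz, and $\mu(\phi_w)\leq1/2$ because the ball of radius $R$ is at least twice as large as the ball of radius $R-1$.
Testing $f(v)$ on the coordinate vector $e_v$ gives $\|f(v)\|_{E^*}\geq1/20$, so property 3 holds as well.
\end{proof}

\subsection{Completing the proof}

For fixed $s$ we use the following result.

\begin{theorem}[Proposition 4.6 in~\cite{CW26}]\label{thm:cw}
For all integers $\Delta\geq3$ and $m\geq2$ there is an integer $g$ with the following property.
For every finite connected graph of maximum degree at most $\Delta$ and girth greater than $g$, there is a norm $\mathsf N$ on $\R^V$ such that
\[
\mathsf N(e_v)\leq\sqrt3,\qquad\mathsf N(e_v-e_w)\asymp\min\left\{m^{-1/4}\sqrt{d(v,w)},\,1\right\},
\]
and $\E[\mathsf N(\sum_i\eps_iy_i)^2]\leq C\sum_i\E[\mathsf N(y_i)^2]$ for all dyadic martingale differences $\eps_iy_i$.
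All constants are universal.
\end{theorem}

By Pisier's renorming theorem~\cite{P75}, the norm $\mathsf N$ is within a universal factor of a norm that satisfies Eq.~\eqref{eq:smooth} with a universal constant.
Let $E$ be the dual of the renormed space, let $\nu=|\cdot|$, and let $f(v)=c(e_v-|V|^{-1}\sum_we_w)$.
Choose the girth large enough that at least half of all pairs of vertices are at distance at least $\sqrt m$.
Then $\mu(\|f\|_{E^*})\geq\frac12\E_{v,w}[\|f(v)-f(w)\|_{E^*}]\geq c$, while adjacent values of $f$ differ by $O(m^{-1/4})$.
Taking $m$ large shows that an $(R,1)$-example exists for every $R$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first obtain the bound
\begin{equation}\label{eq:base}
\E[\|S\|]\geq c\min\left\{n,\sqrt{sn/\delta}\right\}.
\end{equation}
Let $\sigma=\lfloor s\rfloor$, and give $\R^\sigma$ the norm dual to $(\|t\|_\infty^2+\|t\|_2^2/\sigma)^{1/2}$.
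It is $s$-smooth by Eq.~\eqref{eq:convex}, and it satisfies $\|e_j\|\leq1$ and $\|x\|\geq\|x\|_1/\sqrt2$.
As before, we can raise the dimension to $k$.
Take the chain on $\{-1,1\}$ that is resampled with probability $\delta$ at each step.
Split $[n]$ into $\min\{\sigma,n\}$ intervals of nearly equal length, and let $f_i(v)=ve_j$ for $i$ in the $j$-th interval.
The resampling times cut an interval of length $l$ into at most $1+\delta l$ runs in expectation.
Conditioning on these times and using Khintchine's inequality, we see that the sum of the $Y_i$ over the interval has expected absolute value at least $cl/\sqrt{1+\delta l}$.
Summing over the intervals gives Eq.~\eqref{eq:base}.

This proves both statements of the theorem when $\delta n\leq1$.
It also proves each statement when the corresponding factor, $\min\{s,\Lambda\}$ or $\omega(\Lambda)$, is bounded by a universal constant.
In the remaining cases,
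\[
\frac{k}{1+\delta n}\geq\frac{e^\Lambda-2}{2}.
\]
For Eq.~\eqref{eq:lower}, apply Lemmas~\ref{lem:tent} and~\ref{lem:amplify}, with $R$ a power of two comparable to a small constant multiple of $\min\{s,\Lambda\}$.
For the second statement, let $\omega(\Lambda)$ be the largest integer $R\leq\Lambda$ for which there is an $(R,1)$-example of dimension at most $(e^\Lambda-2)/2$, or $1$ if there is none.
This function tends to infinity, and Lemma~\ref{lem:amplify} applies for $s\geq s_0=1/c_0$.
\end{proof}

\end{document}
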